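\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Ts}{\Theta^*}
\newcommand{\hT}{\hat{\Theta}_n}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\pmax}{\phi_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}

\title{On a Simpler Finite Sample Analysis for Learning\\ Exponential Family Distributions}
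\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the finite sample guarantee of Shah, Shah and Wornell, by which a convex estimator learns a $k$-parameter truncated exponential family to error $\alpha$ from $O(\mathrm{poly}(k)/\alpha^2)$ samples. The known proof combines concentration of the gradient, concentration of the empirical correlation matrix, restricted strong convexity, and a general theorem on regularized $M$-estimators. We replace these by one exponential moment bound and a short convexity argument, following an approach of van de Geer. Nothing deeper than the inequalities of Jensen and Markov is quoted. The assumptions and the estimator are unchanged. The original sample size is the maximum of two terms. We obtain one of them, with the same constant, and show that the other is unnecessary.
\end{abstract}

\section{Introduction}

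Let $\x$ be a random vector taking values in a bounded set $\cX\subset\R^p$. Given a statistic $\Phi:\cX\to\R^{k_1\times k_2}$, the associated \emph{truncated} exponential family consists of the densities
\begin{equation}\label{eq:family}
f(\x;\Theta)\propto\exp\big(\ip{\Theta}{\Phi(\x)}\big),\qquad \Theta\in\R^{k_1\times k_2}.
\end{equation}
The normalizing constant in \eqref{eq:family} is hard to compute in general, and so is the likelihood. \citet{SSW2021,SSW2023} introduced a convex loss that does not involve this constant. The main theorem of the later paper \citep[Theorem 4.3]{SSW2023} says that the norm-regularized minimizer of this loss attains the parametric rate $n^{-1/2}$ in finite samples, for an arbitrary regularizing norm.

Its proof controls the slope and the curvature of the empirical loss separately, and the curvature brings a sample size requirement of its own. This leads to the question studied here: \emph{can the guarantee be proved without estimating the curvature of the empirical loss?}

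\subsection{Contributions}

We show that it can. Theorem \ref{thm:main} gives the guarantee for every norm, every error $\alpha>0$, and every failure probability $\delta\in(0,1)$, with no loss in the dependence on any parameter. The proof has two steps. First, on one norm ball around the true parameter, the excess empirical loss is at least a fixed quadratic minus a small constant. Second, convexity forces the estimator into that ball. The specializations in \citet{SSW2023} to particular norms and to sparse Markov random fields (MRFs) follow as well.

\subsection{Comparison with the original proof}

The argument in \citet[Appendices D--F]{SSW2023} consists of
\begin{enumerate}
\item a concentration bound for the gradient at the true parameter;
\item a second concentration bound, for the empirical correlations of all pairs of statistics;
\item a derivation of restricted strong convexity from the second bound, through a comparison of the $L_{1,1}$ and Frobenius norms; and
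\item an appeal to Lemma 1 and Corollary 1 of \citet{NRWY2012}, to localize the estimator and then bound its error.
\end{enumerate}
Here a tail bound for one random variable replaces the first three items. The eigenvalue assumption is applied directly to an expectation, so it never has to be transferred to the sample. Two uses of the triangle inequality replace the fourth item. The tail bound uses symmetrization and contraction. In the form that we need, each takes a few lines, and we prove both.

\subsection{Related Works}

The ideas we use come from three lines of work.

\medskip\noindent{\bf Interaction screening.}
The loss descends from the interaction screening objective of \citet{VMLC2016} for Ising models. Their analysis already has the four-part structure above. We borrow from it the cancellation \eqref{eq:screen} and the scalar inequality \eqref{eq:h}, both of which are also used by \citet{SSW2023}. \citet{RSW2025} adapt the analysis of \citet{SSW2023} to noise-contrastive estimators. We are not aware of an essentially different proof of the theorem in the literature.

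\medskip\noindent{\bf Lipschitz convex losses.}
Our strategy is that of \citet{vdG2008}, which is the closest work in method. For the lasso with a Lipschitz loss, she combines growth of the population risk, a uniform deviation bound on a ball of the penalty norm, and localization by convexity. Her proof relies on Bousquet's concentration inequality and an iteration. \citet{ACL2019} and \citet{CLL2020} treat general norms. Taking a radius proportional to the norm of the true parameter, so as to handle an arbitrary norm, is an idea found in \citet{LM2017}. What we add is a short implementation for the exponential loss, with one radius and no iteration. It works with a Lipschitz minorant of the loss, which preserves the constants of \citet{SSW2023}.

\medskip\noindent{\bf Symmetrization and contraction.}
Both tools are classical. Lemma \ref{lem:contraction} is the one-sign exponential case of the contraction principle of \citet[Theorem 4.12 and its proof]{LT1991}. Applying contraction inside an exponential moment is also a known device; see, e.g., \citet{GRS2018}. It gives us a tail bound directly.

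\subsection{Useful notations}

We write $k=k_1k_2$. For $M,N\in\R^{k_1\times k_2}$, let $\ip{M}{N}=\sum_{ij}M_{ij}N_{ij}$, $\fro{M}=\ip{M}{M}^{1/2}$, $\|M\|_{\max}=\max_{ij}|M_{ij}|$, and $\|M\|_{1,1}=\sum_{ij}|M_{ij}|$. The dual of a norm $\cR$ is $\cR^*$, so that $|\ip{M}{N}|\le\cR(M)\cR^*(N)$. A \emph{random sign} is uniform on $\{-1,1\}$.

\subsection{Outline}

Sections \ref{sec:problem} and \ref{sec:loss} recall the model and the estimator. Section \ref{sec:main} states the theorem and its consequences, and Section \ref{sec:conclusion} closes with remarks. Appendices \ref{app:lower} and \ref{app:main} carry out the two steps of the proof.

\section{Problem Formulation}\label{sec:problem}

The setting and all four assumptions are those of \citet{SSW2023}. Let $\cU$ be the uniform distribution on $\cX$. We take densities with respect to $\cU$, which covers continuous, discrete and mixed variables alike. The data $\x^{(1)},\dots,\x^{(n)}$ are i.i.d.\ with density $f(\cdot;\Ts)$, and $\x$ denotes a generic sample. The goal is to estimate $\Ts$ in Frobenius norm. Fix a norm $\cR$ on $\R^{k_1\times k_2}$ and positive constants $r$, $d$ and $\pmax$.

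\begin{assumption}\label{as:param}
The true parameter satisfies $\cR(\Ts)\le r$.
\end{assumption}

\begin{assumption}\label{as:dual}
Everywhere on $\cX$, $\cR^*(\Phi)\le d$.
\end{assumption}

\begin{assumption}\label{as:max}
Everywhere on $\cX$, $\|\Phi\|_{\max}\le\pmax$.
\end{assumption}

\section{Loss function}\label{sec:loss}

Let $\varPhi=\Phi-\E_{\cU}[\Phi]$ be the centered statistic. For a penalty $\lambda_n>0$, the loss and the estimator are
\begin{equation}\label{eq:estimator}
\cL_n(\Theta)=\frac1n\sum_{t=1}^n e^{-\ip{\Theta}{\varPhi(\x^{(t)})}},
\qquad
\hT\in\operatorname*{arg\,min}_{\Theta\in\R^{k_1\times k_2}}\ \cL_n(\Theta)+\lambda_n\cR(\Theta).
\end{equation}
The objective is convex, continuous and coercive, so a minimizer exists.

Put $w(\x)=e^{-\ip{\Ts}{\varPhi(\x)}}$. Assumptions \ref{as:param}--\ref{as:max} and the triangle inequality give
\begin{equation}\label{eq:bounds}
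\cR^*(\varPhi)\le 2d,\qquad \|\varPhi\|_{\max}\le2\pmax,\qquad e^{-2rd}\le w\le e^{2rd}.
\end{equation}
The product $w(\cdot)f(\cdot;\Ts)$ is constant on $\cX$, and $\E_{\cU}[\varPhi]=0$. Hence
\begin{equation}\label{eq:screen}
\E[w(\x)\varPhi(\x)]=0.
\end{equation}
This is the only place where the form of the density is used.

\section{Analysis and Main results}\label{sec:main}

The last assumption concerns the second moments of the centered statistic.

\begin{assumption}\label{as:eig}
The least eigenvalue $\lmin$ of $\E[\mathrm{vec}(\varPhi(\x))\mathrm{vec}(\varPhi(\x))^T]$ is positive. Thus $\E[\ip{\Delta}{\varPhi(\x)}^2]\ge\lmin\fro{\Delta}^2$ for every $\Delta$.
\end{assumption}

The norm $\cR$ enters the result through the two constants
\[
g=\max_{M\ne0}\frac{\cR^*(M)}{\|M\|_{\max}},\qquad
\Psi=\max_{M\ne0}\frac{\cR(M)}{\fro{M}}.
\]
These are $g(k_1,k_2)$ and $\Psi(k_1,k_2)$ of \citet{SSW2023}, since restricting $M$ to a ball centered at $0$ does not change either maximum. For $\delta\in(0,1)$, define a growth constant and a noise level by
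\[
\mu=\frac{\lmin e^{-2rd}}{2+8rd},\qquad
\tau_n=8e^{2rd}\pmax\, g\sqrt{\frac{2\log(2k/\delta)}{n}}.
\]

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:param}--\ref{as:eig} hold. Let $\alpha>0$, $\delta\in(0,1)$, and
\begin{equation}\label{eq:n}
n\ \ge\ n_0:=\frac{8\pmax^2(24+96rd)^2e^{8rd}\,g^2\Psi^2}{\alpha^2\lmin^2}\log\frac{2k}{\delta}.
\end{equation}
Take any penalty in the range
\begin{equation}\label{eq:lambda}
2\tau_n\ \le\ \lambda_n\ \le\ \frac{2\mu\alpha}{3\Psi},
\end{equation}
which is nonempty. With probability at least $1-\delta$, every minimizer in \eqref{eq:estimator} satisfies $\fro{\hT-\Ts}\le\alpha$.
\end{theorem}

Appendix \ref{app:main} derives the theorem from one property of the loss, namely the uniform lower bound of Proposition \ref{prop:lower}.

To compare, let $\gamma=\max_{M\neq0}\|M\|_{1,1}/\fro{M}=\sqrt{k}$. With $r$, $d$ and $\pmax$ treated as constants, \citet[Theorem 4.3]{SSW2023} reach the same conclusion for
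\[
n=\Omega\bigg(\frac{\max\{\gamma^4,\ g^2\Psi^2\}}{\alpha^2\lmin^2}\log\frac{4k^2}{\delta}\bigg).
\]
Theorem \ref{thm:main} implies this statement and removes $\gamma$ from it. The explicit condition in their proof is \eqref{eq:n} with $\log(4k/\delta)$ in place of $\log(2k/\delta)$, together with the further requirement $n\ge128\pmax^4\gamma^4\lmin^{-2}\log(4k^2/\delta)$. Their statement leaves the penalty to the proof, which takes $\lambda_n=\mu\alpha/(6\Psi)$. That particular value is also covered, at the cost of an absolute constant: it lies in \eqref{eq:lambda} once $n\ge16n_0$.

The pair $(g,\Psi)$ equals $(k,1)$ for the maximum norm, $(\sqrt k,1)$ for the Frobenius norm, and $(\sqrt k,\sqrt{\min\{k_1,k_2\}})$ for the nuclear norm. Substituting gives the following version of \citet[Corollary 1]{SSW2023}, which has $D=k^2$ in all three cases.

\begin{corollary}
Under Assumptions \ref{as:param}--\ref{as:eig}, with $r$, $d$ and $\pmax$ constant, the sample size in Theorem \ref{thm:main} is $n_0=O\big(D\alpha^{-2}\lmin^{-2}\log(2k/\delta)\big)$. Here $D=k^2$ for the maximum norm, $D=k$ for the Frobenius norm, and $D=k\min\{k_1,k_2\}$ for the nuclear norm.
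\end{corollary}

\begin{remark}\label{rem:sparse}
Let $\cR=\|\cdot\|_{1,1}$, so that $g=1$, and let $\Ts$ have at most $m\ge1$ nonzero entries. Then Theorem \ref{thm:main} holds with $4\sqrt m$ in place of $\Psi$, as shown at the end of Appendix \ref{app:main}. This applies to each node $i$ of a sparse pairwise MRF on a product space. Write the conditional density of $x_i$ in the form \eqref{eq:family}, and center $\Phi$ by averaging uniformly over $x_i$ alone. Then \eqref{eq:bounds} still holds, and \eqref{eq:screen} follows by conditioning on the other coordinates. Under Assumptions \ref{as:param}--\ref{as:eig} for this statistic, with $k=O(p)$ and $m,r,d,\pmax,\lmin$ constant, $O(\alpha^{-2}\log(p/\delta))$ samples suffice. This is the bound in \citet[Remark 3]{SSW2023}.
\end{remark}

\section{Conclusion and Remarks}\label{sec:conclusion}

\noindent{\bf Conclusion.}
The finite sample theorem of \citet{SSW2023} follows from quadratic growth in expectation, one uniform deviation bound, and convexity. Restricted strong convexity of the empirical loss is not needed, and neither are the samples that were spent on proving it.

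\medskip\noindent{\bf The source of the parametric rate.}
On a ball of fixed radius the deviation is of order $n^{-1/2}$. Comparing it with a growth of order $\alpha^2$ would give only $\alpha\asymp n^{-1/4}$, the rate of \citet{SSW2021}. Our deviation bound is proportional to the radius, and convexity lets us take the radius of order $\alpha$. The comparison becomes $\alpha n^{-1/2}\lesssim\alpha^2$, which is the parametric rate.

\appendix
\section*{Appendix}

\section{A uniform lower bound on the loss function}\label{app:lower}

This appendix contains the probabilistic step. We state it, give a supporting lemma, and then prove it.

\begin{proposition}\label{prop:lower}
Suppose Assumptions \ref{as:param}--\ref{as:eig} hold, and fix $n\ge1$, $\delta\in(0,1)$ and $0<\rho\le4r$. With probability at least $1-\delta$,
\[
\cL_n(\Ts+\Delta)-\cL_n(\Ts)\ >\ \mu\fro{\Delta}^2-\tau_n\rho
\qquad\text{for all $\Delta$ with }\cR(\Delta)\le\rho.
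\]
\end{proposition}

\subsection{Supporting Lemma for Proposition \ref{prop:lower}}

\begin{lemma}\label{lem:contraction}
Let $a$ and $z$ be bounded real functions on a nonempty set, over which all suprema are taken. Let $\psi:\R\to\R$ be $L$-Lipschitz, with $L>0$ and $\psi(0)=0$, and let $\sigma$ be a random sign. Then
\[
\E\sup e^{a+\sigma\psi(z)}\le\E\sup e^{a+\sigma Lz}.
\]
\end{lemma}

\begin{proof}
Define real numbers $u$ and $c$ by the two equations $\sup(a\pm Lz)=u\pm Lc$. Then $a+L|z-c|\le u$ everywhere, so
\[
a\pm\psi(z)\ \le\ a+L|z-c|\pm\psi(c)\ \le\ u\pm\psi(c).
\]
The left side of the claim is therefore at most $e^u\cosh\psi(c)$. The right side equals $e^u\cosh(Lc)$, and $|\psi(c)|\le L|c|$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}

\begin{proof}
{\bf A Lipschitz minorant.} For every real $z$,
\begin{equation}\label{eq:h}
e^{-z}-1\ \ge\ h(z):=\frac{z^2}{2+|z|}-z.
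\end{equation}
For $z\le0$ this follows from $e^{-z}\ge1-z+z^2/2$. For $z\ge0$ it says that $(2+z)e^{-z}+z-2\ge0$, and this function vanishes at $0$ and has derivative $1-(1+z)e^{-z}\ge0$. Moreover $h(0)=0$, and $h$ is $2$-Lipschitz because $|h'(z)+1|=1-4/(2+|z|)^2\le1$.

Let $q_\Delta(\x)=w(\x)\,h\big(\ip{\Delta}{\varPhi(\x)}\big)$ and
\[
Z=\sup_{\Delta}\sum_{t=1}^n\big(\E[q_\Delta(\x)]-q_\Delta(\x^{(t)})\big).
\]
Here and below, $\Delta$ ranges over the ball $\cR(\Delta)\le\rho$; the suprema are measurable by continuity in $\Delta$. Writing $z=\ip{\Delta}{\varPhi(\x)}$, we have
\[
\cL_n(\Ts+\Delta)-\cL_n(\Ts)
\stackrel{(a)}{\ge}\frac1n\sum_{t=1}^nq_\Delta(\x^{(t)})
\stackrel{(b)}{\ge}\E\Big[\frac{w(\x)z^2}{2+|z|}\Big]-\frac Zn
\stackrel{(c)}{\ge}\mu\fro{\Delta}^2-\frac Zn,
\]
where $(a)$ is \eqref{eq:h}, $(b)$ uses the definition of $Z$ and $\E[w(\x)z]=0$ from \eqref{eq:screen}, and $(c)$ uses $w\ge e^{-2rd}$, $|z|\le2d\rho\le8rd$ and Assumption \ref{as:eig}. It remains to show that $\mathbb{P}(Z\ge n\tau_n\rho)\le\delta$.

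\medskip\noindent{\bf The tail of $Z$.} Let $\y^{(1)},\dots,\y^{(n)}$ be copies of $\x$ and let $\sigma_1,\dots,\sigma_n$ be random signs, all independent of each other and of the data. Put $S=\sum_t\sigma_t\varPhi(\x^{(t)})$, $K=2e^{2rd}$ and $b=4K\rho g\pmax$. For $s>0$,
\begin{align*}
\E e^{sZ}
&\stackrel{(a)}{\le}\E\sup_\Delta\exp\Big(s\sum_t\sigma_t\big(q_\Delta(\y^{(t)})-q_\Delta(\x^{(t)})\big)\Big)\\
&\stackrel{(b)}{\le}\E\sup_\Delta\exp\Big(2s\sum_t\sigma_tq_\Delta(\x^{(t)})\Big)\\
&\stackrel{(c)}{\le}\E\sup_\Delta\exp\big(2sK\ip{\Delta}{S}\big)\\
&\stackrel{(d)}{\le}\sum_{i,j}\sum_{\pm}\E\exp\big(\pm2sK\rho g\,S_{ij}\big)
\ \stackrel{(e)}{\le}\ 2k\,e^{ns^2b^2/2}.
\end{align*}
The steps are justified as follows.
\begin{itemize}
\item[$(a)$] Write $\E[q_\Delta(\x)]=\E[q_\Delta(\y^{(t)})]$ and move this expectation outside by Jensen's inequality. The signs can then be inserted, since swapping $\x^{(t)}$ with $\y^{(t)}$ preserves the joint law.
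\item[$(b)$] Use $e^{A+B}\le(e^{2A}+e^{2B})/2$ to separate the two samples. The two resulting suprema have the same law.
\item[$(c)$] For $t=1,\dots,n$ in turn, condition on everything except $\sigma_t$. Apply Lemma \ref{lem:contraction} with $z(\Delta)=\ip{\Delta}{\varPhi(\x^{(t)})}$, $\psi=2s\,w(\x^{(t)})h$ and $L=2sK$, taking for $a(\Delta)$ the sum of the other $n-1$ terms currently in the exponent.
\item[$(d)$] We have $\ip{\Delta}{S}\le\rho\,\cR^*(S)\le\rho g\|S\|_{\max}$, and a maximum of $2k$ positive terms is at most their sum.
\item[$(e)$] Given the data, each expectation is a product of $n$ factors $\cosh\big(2sK\rho g\,\varPhi_{ij}(\x^{(t)})\big)$. By \eqref{eq:bounds}, each factor is at most $\cosh(sb)\le e^{s^2b^2/2}$.
\end{itemize}
Choose $s=b^{-1}\sqrt{2\log(2k/\delta)/n}$, so that $\tau_n\rho=sb^2$. Markov's inequality gives
\[
\mathbb{P}(Z\ge n\tau_n\rho)\le e^{-ns^2b^2}\,\E e^{sZ}\le2k\,e^{-ns^2b^2/2}=\delta.\qedhere
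\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

This appendix contains the deterministic step.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Squaring and rearranging $2\tau_n\le2\mu\alpha/(3\Psi)$ gives exactly $n\ge n_0$, so the range \eqref{eq:lambda} is nonempty. Set $\rho=\min\{4r,\Psi\alpha\}$ and work on the event of Proposition \ref{prop:lower}.

Let $\Delta$ be the last point of the segment from $0$ to $\hT-\Ts$ that satisfies $\cR(\Delta)\le\rho$. Thus $\Delta=\hT-\Ts$ or $\cR(\Delta)=\rho$. By convexity, the objective in \eqref{eq:estimator} is no larger at $\Ts+\Delta$ than at $\Ts$. Proposition \ref{prop:lower} and $\tau_n\le\lambda_n/2$ therefore give
\begin{equation}\label{eq:basic}
0\ \le\ \mu\fro{\Delta}^2\ <\ \lambda_n\Big(\frac\rho2+\cR(\Ts)-\cR(\Ts+\Delta)\Big).
\end{equation}
We apply the triangle inequality to the right side in two ways.
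\begin{enumerate}
\item Since $\cR(\Ts)-\cR(\Ts+\Delta)\le\cR(\Delta)\le\rho$, we get $\mu\fro{\Delta}^2<\frac32\lambda_n\Psi\alpha\le\mu\alpha^2$. Hence $\fro{\Delta}<\alpha$, and so $\cR(\Delta)<\Psi\alpha$.
\item Since $\cR(\Ts)-\cR(\Ts+\Delta)\le2r-\cR(\Delta)$, we get $\cR(\Delta)<2r+\rho/2\le4r$.
\end{enumerate}
Together these show that $\cR(\Delta)<\rho$. Therefore $\Delta=\hT-\Ts$, and $\fro{\hT-\Ts}<\alpha$.
\end{proof}

\begin{proof}[Proof of the claim in Remark \ref{rem:sparse}]
The definition of $\Psi$ was used only through the inequality $\cR(\Delta)\le\Psi\fro{\Delta}$, and only to rule out $\cR(\Delta)=\rho$. So suppose that $\cR=\|\cdot\|_{1,1}$ and $\cR(\Delta)=\rho$. Let $\Delta_I$ be the restriction of $\Delta$ to the support $I$ of $\Ts$. The entrywise triangle inequality gives $\cR(\Ts)-\cR(\Ts+\Delta)\le2\cR(\Delta_I)-\cR(\Delta)$. Then \eqref{eq:basic} yields $\cR(\Delta)<4\cR(\Delta_I)\le4\sqrt m\,\fro{\Delta}$, which is the required inequality with $4\sqrt m$ in place of $\Psi$.
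\end{proof}

\end{document}
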